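# Quasi-equilibrium problems with a ⋆-nonexpansive constraint mapping: existence, an extragradient-type method, and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quasi-equilibrium problems on a bounded closed convex subset of a Hilbert space. The constraint mapping $K$ has closed convex values and is lower semicontinuous and ⋆-nonexpansive. The bifunction is uniformly continuous in its first variable, and convex and Lipschitz in the second. We prove that every solution of the ordinary equilibrium problem over $Fix(K)$ solves the quasi-equilibrium problem. Hence a solution exists, without compactness, whenever the bifunction is pseudomonotone on $Fix(K)$.

An extragradient-type method drives the residual to zero under a Minty condition imposed only along approximate fixed point sequences. This condition holds for every monotone bifunction. For monotone Lipschitz quasi-variational inequalities in this class, the dimension-free deterministic oracle complexity is $\Theta(\varepsilon^{-2})$. Finally, already in $\mathbb R^3$ and for a linear bifunction, no deterministic method that accesses $K$ through its values converges to a solution for every such $K$.

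**Keywords:** Quasi-equilibrium problem; ⋆-nonexpansive mapping; Extragradient-type method; Minty condition; Oracle complexity

## 1 Introduction

This paper concerns the problem of finding $x^*\in K(x^*)$ such that $f(x^*,y)\ge0$ for all $y\in K(x^*)$, where $K$ maps a convex set $X$ to its convex subsets. The model contains the equilibrium problem of Blum and Oettli [2], quasi-variational inequalities, and generalized Nash games [3].

Projection methods for this problem usually rest on a hypothesis that makes the motion of $K$ harmless. In [4, 5], a point belonging to all the sets $K(x)$ must solve the equilibrium problem over their union. Nesterov and Scrimali [6] obtain rates from strong monotonicity and a contraction condition on the projections. In infinite dimension, existence is commonly derived from compactness or weak continuity properties of $K$; see [7].

Van, Strodiot, Nguyen and Vuong [1] considered nonmonotone bifunctions in $\mathbb R^n$. They assume that $K$ is lower semicontinuous and ⋆-nonexpansive, and that

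$$S_*=\{x\in K(x)\mid f(y,x)\le0\ \text{ for all } y\in X\}\neq\emptyset .$$

A point of $S_*$ already solves the equilibrium problem on the whole of $X$. The hypothesis therefore fails whenever the constraint is binding at every solution. For instance, it fails for $X=[-1,1]$, $K(x)=\{x/2\}$ and $f(x,y)=y-x$, and so does the hypothesis of [4, 5].

Our purpose is to find out what can be done when $S_*$ is empty. We keep the assumptions of [1] on $K$, take $X$ bounded, and work in a Hilbert space. Under Assumption (A) of Sect. 2 we prove the following.

1. The constraint mapping is rigid: at a fixed point $p$, every normal to $Fix(K)$ is a normal to $K(p)$. Thus every solution of the equilibrium problem over $Fix(K)$ is a quasi-equilibrium. Pseudomonotonicity on $Fix(K)$ is enough for existence (Theorem 3.2).
2. An extragradient-type method makes the residual tend to zero if the Minty inequality holds asymptotically along approximate fixed point sequences (Theorem 4.3). This covers the case $S_*\ne\emptyset$ and all monotone bifunctions. In $\mathbb R^n$ it only requires a Minty solution on $Fix(K)$, and the distance to the solution set tends to zero.
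3. For normalized monotone Lipschitz problems, $\lceil360\varepsilon^{-2}\rceil$ evaluations give an $\varepsilon$-solution (Theorem 4.4). In large dimension no deterministic method improves this order, even for a linear bifunction (Theorem 5.2). The fixed point problem and the monotone variational inequality each need only $O(\varepsilon^{-1})$ evaluations [17, 18], so solving them simultaneously is strictly harder.
4. Convergence of the whole sequence cannot be recovered by a better algorithm. Every deterministic method fails to converge to a solution on some problem in $\mathbb R^3$ with a linear bifunction, although the Minty quasi-equilibrium problem is solvable there (Theorem 5.4).

To our knowledge these results are new. The closest precedent for the first is the theory of variational equilibria of jointly convex games [8, 9], together with the reproducible mappings of [10]. In those works the reduction to a fixed set comes from an assumed structure of the constraints. Here it is forced by ⋆-nonexpansiveness and lower semicontinuity.

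The tools have known sources. We use Browder's approximating path [11], and penalization as in quasi-variational inequalities [12] and hierarchical fixed point problems [13, 14]. We also use a line search of the type in [15], Halpern's iteration [16, 17], and resisting oracles [19], with a shift operator as in [20].

Sect. 2 contains the assumptions and some lemmas. Existence is treated in Sect. 3, the algorithms in Sect. 4, and the worst-case examples in Sect. 5.

## 2 Preliminaries and useful lemmas

Let $H$ be a real Hilbert space, $X\subseteq H$, and $K$ a multivalued mapping from $X$ into itself. Problem $QE(f,K)$ is to find $x^*\in K(x^*)$ with

$$f(x^*,y)\ge0\quad\text{for all }y\in K(x^*).$$

Its solution set is $S_E^*$. The set $S_M^*$ consists of the points $x^*\in K(x^*)$ with $f(y,x^*)\le 0$ for all $y\in K(x^*)$.

For a closed convex set $Q\subseteq X$, problem $E(f,Q)$ is to find $x^*\in Q$ with $f(x^*,\cdot)\ge0$ on $Q$. Problem $ME(f,Q)$ is to find $x^*\in Q$ with $f(\cdot,x^*)\le0$ on $Q$. We write $P_Q$ for the projection onto $Q$, $\mathcal N_Q$ for its normal cone, and $\partial_2f$ for the subdifferential in the second variable.

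The bifunction is *monotone* if $f(x,y)+f(y,x)\le0$ on $X\times X$. It is *pseudomonotone on* $Q$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in Q$.

**Assumption (A)**

- **(A1)** $f:X\times H\to\mathbb R$. For every $x\in X$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and $M$-Lipschitz.
- **(A2)** $|f(x,y)-f(x',y)|\le\omega(\|x-x'\|)$ for $x,x',y\in X$, where $\omega$ is nondecreasing and $\omega(s)\to0$ as $s\to0$.
- **(A3)** $X$ is nonempty, closed and convex, with diameter $D<\infty$. Each $K(x)$ is a nonempty closed convex subset of $X$.
- **(A4)** $K$ is ⋆-nonexpansive, that is, $x\mapsto P_{K(x)}x$ is nonexpansive. It is also lower semicontinuous: $d(y,K(x^j))\to0$ whenever $x^j\to x$ in norm and $y\in K(x)$.

In $\mathbb R^n$, suppose that $f$ is jointly continuous and convex in its second variable on an open convex neighbourhood of the compact set $X$. Then (A1) and (A2) hold for $\inf_{v\in X}\{f(x,v)+M\|y-v\|\}$, which equals $f$ on $X\times X$ when $M$ is large.

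Throughout the paper we put

$$Tx=P_{K(x)}x,\qquad Ax=x-Tx,\qquad C=Fix(K)=Fix(T).$$

The *residual* of $x\in X$ is

$$r(x)=\max\Big\{d(x,K(x)),\ \sup_{v\in K(x)}\big(-f(x,v)\big)\Big\}.$$

It vanishes exactly on $S_E^*$. We call $x$ an *$\varepsilon$-solution* if $r(x)\le\varepsilon$.

**Lemma 2.1** (see [21], Chapters 4 and 5) *Let $X$ be as in (A3) and let $T:X\to X$ be nonexpansive. Put $A=I-T$ and $C=Fix(T)$.*

*(i) $C$ is nonempty, closed and convex.*

*(ii) If $\|Ax^j\|\to0$, every weak cluster point of $\{x^j\}$ lies in $C$.*

*(iii) $\langle Ax-Ay,x-y\rangle\ge\frac12\|Ax-Ay\|^2$ for $x,y\in X$.*

*(iv) If $w^{j+1}=\frac12(w^j+Tw^j)$, then $\|Aw^j\|\to0$, and $\|w^j-p\|$ is nonincreasing for each $p\in C$.*

**Lemma 2.2** ([17]) *Let $\Phi:X\to X$ be nonexpansive with a fixed point $p$, and let $x^{j+1}=\frac1{j+2}x^0+\frac{j+1}{j+2}\Phi(x^j)$. Then $\|x^j-\Phi(x^j)\|\le 2\|x^0-p\|/(j+1)$.*

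The next lemma says that the single monotone operator $A$ penalizes both the moving set $K(x)$ and the fixed set $C$.

**Lemma 2.3** *Under (A3) and (A4), for every $x\in X$,*

$$\langle Ax,v-x\rangle\le-\|Ax\|^2\quad\text{for all }v\in K(x), \tag{1}$$

$$\langle Ax,v-x\rangle\le-\tfrac12\|Ax\|^2\quad\text{for all }v\in C. \tag{2}$$

*Proof.* Inequality (1) is the projection inequality $\langle x-Tx,v-Tx\rangle\le0$. Inequality (2) is Lemma 2.1 (iii) with $Av=0$. ∎

## 3 An Existence Result

In Sects. 3 and 4, Assumption (A) is in force.

**Proposition 3.1** *For every $p\in C$ we have $\mathcal N_C(p)\subseteq\mathcal N_{K(p)}(p)$.*

*Proof.* Let $\xi\in\mathcal N_C(p)$ and $u=p+\xi$. For $t\in\,]0,1[$, let $x_t$ be the fixed point of the contraction $x\mapsto P_X((1-t)Tx+tu)$. Then

$$(1-t)\langle Ax_t,v-x_t\rangle+t\langle x_t-u,v-x_t\rangle\ge0\quad\text{for all }v\in X. \tag{3}$$

Combining (3) with (1) gives

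$$\langle x_t-u,v-x_t\rangle\ge\frac{1-t}{t}\|Ax_t\|^2\ge0\quad\text{for all }v\in K(x_t). \tag{4}$$

The choice $v=Tx_t$ shows that $\|Ax_t\|\le\frac t{1-t}\|x_t-u\|$, which tends to $0$ with $t$.

Next take $v=p$ in (3) and use (2). We get $\langle x_t-u,p-x_t\rangle\ge0$, that is,

$$\|x_t-p\|^2\le\langle\xi,x_t-p\rangle .$$

By Lemma 2.1 (ii), the weak cluster points of $x_t$ as $t\to0$ lie in $C$. Since $\xi\in\mathcal N_C(p)$, the right-hand side has nonpositive upper limit. Hence $x_t\to p$ in norm.

Now let $v\in K(p)$. Lower semicontinuity provides $v_t\in K(x_t)$ with $v_t\to v$. Passing to the limit in (4) yields $\langle\xi,v-p\rangle\le0$. ∎

**Theorem 3.2** *Under Assumption (A), every solution of $E(f,Fix(K))$ and every solution of $ME(f,Fix(K))$ solves $QE(f,K)$. If $f$ is pseudomonotone on $Fix(K)$, all three problems have a solution.*

*Proof.* Let $p$ solve $E(f,C)$. It minimizes the continuous convex function $f(p,\cdot)$ over $C$, so there is $g\in\partial_2f(p,p)$ with $-g\in\mathcal N_C(p)$. By Proposition 3.1,

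$$f(p,v)\ge\langle g,v-p\rangle\ge0\quad\text{for all }v\in K(p).$$

Thus $p\in S_E^*$.

The remaining steps are classical. Let $p$ solve $ME(f,C)$, let $y\in C$, and put $y_t=(1-t)p+ty$. Then

$$0=f(y_t,y_t)\le(1-t)f(y_t,p)+tf(y_t,y)\le tf(y_t,y).$$

Dividing by $t$ and letting $t\to0$ gives $f(p,y)\ge0$. So $p$ solves $E(f,C)$.

Finally, suppose that $f$ is pseudomonotone on $C$. The sets $G(y)=\{x\in C\mid f(y,x)\le0\}$, $y\in C$, are weakly compact. If a convex combination $x$ of $y_1,\dots,y_m$ belonged to no $G(y_i)$, we would have $f(x,y_i)<0$ for all $i$, and hence $f(x,x)<0$. Therefore $\operatorname{conv}\{y_i\}\subseteq\bigcup_iG(y_i)$ for every finite family. Ky Fan's lemma [22] says that compact sets with this covering property have a common point. That point solves $ME(f,C)$. ∎

**Remark 1** Lower semicontinuity cannot be omitted. Take $X=[-1,1]$, $K(0)=X$, $K(x)=\{0\}$ for $x\ne0$, and $f(x,y)=y-x$. Then $T=0$ and $S_E^*=\emptyset$.

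**Remark 2** The reduction has a converse. Given a nonexpansive $S:X\to X$, put $K(x)=\operatorname{conv}\big(Fix(S)\cup\{\frac12(x+Sx)\}\big)$. Lemma 2.1 (iii) gives $P_{K(x)}x=\frac12(x+Sx)$, and (A3) and (A4) hold. For this mapping, $QE(f,K)$ is exactly $E(f,Fix(S))$.

## 4 A Convergent Algorithm

A method that only evaluates $K$ need never meet a point of $C$. We therefore use the Minty inequality in the following asymptotic form.

**Condition (M)** There is $x^*\in C$ such that $\limsup_j f(z^j,x^*)\le0$ for every sequence $\{z^j\}\subseteq X$ with $d(z^j,K(z^j))\to0$.

Constant sequences show that such a point solves $ME(f,C)$, and hence $QE(f,K)$.

**Proposition 4.1** *Condition (M) holds in each of the following cases:*

*(i) $S_*\ne\emptyset$;*

*(ii) $H$ is finite dimensional and $ME(f,Fix(K))$ has a solution;*

*(iii) $f$ is monotone.*

*Proof.* Case (i) is immediate. In case (ii), the cluster points of $\{z^j\}$ lie in $C$ and $f(\cdot,x^*)$ is continuous.

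In case (iii), let $x^*$ solve $E(f,C)$. Then $f(z^j,x^*)\le-f(x^*,z^j)$. The function $f(x^*,\cdot)$ is weakly lower semicontinuous and nonnegative on $C$, so Lemma 2.1 (ii) gives $\liminf_jf(x^*,z^j)\ge0$. ∎

**Algorithm 1**

**Step 0** Choose $u^0\in X$. Put $t_k=1/(k+2)$ for all $k$, and set $k=0$.

**Step 1** Starting from $w=u^k$, repeat $w:=\frac12(w+Tw)$ until $\|Aw\|\le t_k^2$. Set $x^k=w$.

**Step 2** Starting from $w^0=x^k$, compute

$$w^{j+1}=\arg\min_{v\in X}\Big\{t_kf(x^k,v)+\tfrac12\|v-(1-t_k)Tw^j-t_kx^k\|^2\Big\}$$

until $\|w^{j+1}-w^j\|\le t_k^2$. Set $y^k=w^{j+1}$ and $d_k=\|y^k-x^k\|$. Output $p^k=y^i$, where $i\le k$ minimizes $d_i+t_i$.

**Step 3** If $d_k=0$ or $f(x^k,y^k)>-\frac12d_k^2$, set $u^{k+1}=x^k$ and go to Step 5. Otherwise find the least integer $m\ge1$ for which $z^k=x^k+2^{-m}(y^k-x^k)$ satisfies

$$f(z^k,y^k)\le-\tfrac14d_k^2,$$

and set $\alpha_k=2^{-m}$.

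**Step 4** Choose $g^k\in\partial_2f(z^k,z^k)$ and set

$$\sigma_k=\langle g^k,x^k-z^k\rangle,\qquad\gamma_k=\frac{\sigma_k}{1+\|g^k\|^2},\qquad u^{k+1}=P_X(x^k-\gamma_kg^k).$$

**Step 5** Set $k:=k+1$ and return to Step 1.

Every loop is finite. For Step 1 this is Lemma 2.1 (iv). Step 2 iterates a contraction of ratio $1-t_k$. The test in Step 3 is passed as soon as $\omega(2^{-m}D)\le\frac14d_k^2$. The method stores no half-spaces and does not need $M$, $D$ or $\omega$.

**Remark 3** In [1], $y^k$ is a proximal point over $K(x^k)$. If $x^k\notin K(x^k)$, then $y^k-x^k$ need not be a descent direction, and the line search of [1] need not terminate. This happens, for example, when $f=0$. Steps 1 and 2 and the first test in Step 3 avoid the difficulty.

**Proposition 4.2** *For all $k$:*

*(i) $\|Ay^k\|^2\le2t_k(MD+D^2+D)$;*

*(ii) $f(y^k,v)\ge-(M+D)d_k-Dt_k-\omega(d_k)$ for all $v\in K(y^k)\cup C$;*

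*(iii) $f(x^k,y^k)\le-d_k^2+2Dt_k$.*

*Moreover, under Condition (M), $\liminf_kd_k=0$.*

*Proof.* Drop the index $k$ and put $\rho=(1-t)/t$, so that $\frac1{2t}\le\rho\le\frac1t$. Let $w$ be the inner iterate preceding $y$ in Step 2. We have

$$y-(1-t)Tw-tx=t(y-x)+(1-t)Ay+(1-t)(Ty-Tw),$$

and $\|Ty-Tw\|\le t^2$. The optimality condition of Step 2, divided by $t$, therefore gives

$$f(x,v)-f(x,y)+\langle y-x,v-y\rangle+\rho\langle Ay,v-y\rangle\ge-Dt\quad\text{for all }v\in X. \tag{5}$$

Taking $v=Ty$ yields $\rho\|Ay\|^2\le MD+D^2+D$, which proves (i).

For $v\in K(y)\cup C$, Lemma 2.3 gives $\langle Ay,v-y\rangle\le0$. Since $f(x,y)\ge-Md$, statement (ii) follows from (5) and (A2).

By monotonicity of $A$ and Step 1,

$$\rho\langle Ay,x-y\rangle\le\rho\langle Ax,x-y\rangle\le Dt .$$

So the choice $v=x$ in (5) proves (iii).

Now assume (M), and suppose that $d_k\ge\varepsilon>0$ for all large $k$. By (iii), Step 4 is executed for all large $k$. By (A2), the step sizes $\alpha_k$ are then bounded below by some $\bar\alpha>0$. Since $x^k-z^k=-\frac{\alpha_k}{1-\alpha_k}(y^k-z^k)$ and $\langle g^k,y^k-z^k\rangle\le f(z^k,y^k)$, we obtain

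$$\sigma_k\ge\tfrac14\alpha_kd_k^2\ge\bar\sigma:=\tfrac14\bar\alpha\varepsilon^2 .$$

The point $z^k$ lies on the segment $[x^k,y^k]$, so monotonicity gives $\langle Ay^k-Az^k,y^k-x^k\rangle\ge0$. With Lemma 2.1 (iii),

$$\tfrac12\|Az^k-Ax^k\|^2\le\alpha_k\langle Az^k-Ax^k,y^k-x^k\rangle\le D\big(\|Ax^k\|+\|Ay^k\|\big).$$

Hence $\|Az^k\|\to0$, and (M) gives $f(z^k,x^*)\le\bar\sigma/4$ for large $k$.

Finally, $\langle g^k,x^k-x^*\rangle\ge\sigma_k-f(z^k,x^*)$ and $\gamma_k\|g^k\|^2\le\sigma_k$. Using Lemma 2.1 (iv) and $\|g^k\|\le M$, we get for all large $k$

$$\begin{aligned}\|x^{k+1}-x^*\|^2&\le\|x^k-\gamma_kg^k-x^*\|^2\\&\le\|x^k-x^*\|^2-\gamma_k\big(\sigma_k-2f(z^k,x^*)\big)\\&\le\|x^k-x^*\|^2-\frac{\bar\sigma^2}{2(1+M^2)} .\end{aligned}$$

This is impossible. ∎

**Theorem 4.3** *Under Assumption (A) and Condition (M), the outputs of Algorithm 1 satisfy $r(p^k)\to0$. Every strong cluster point of $\{p^k\}$ solves both $E(f,Fix(K))$ and $QE(f,K)$. In particular, $d(p^k,S_E^*)\to0$ when $H$ is finite dimensional.*

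*If $f$ is monotone, Condition (M) is automatic and every weak cluster point solves both problems.*

*Proof.* By Proposition 4.2, $\min_{i\le k}(d_i+t_i)\to0$. Parts (i) and (ii) then give $r(p^k)\to0$ and

$$\liminf_kf(p^k,v)\ge0\quad\text{for all }v\in C. \tag{6}$$

All weak cluster points lie in $C$ by Lemma 2.1 (ii). By (6) and (A2), a strong cluster point solves $E(f,C)$.

If $f$ is monotone, (6) gives $\limsup_kf(v,p^k)\le0$ for $v\in C$. Weak lower semicontinuity of $f(v,\cdot)$ shows that a weak cluster point solves $ME(f,C)$, and hence $E(f,C)$.

In both cases Theorem 3.2 applies. The finite dimensional statement follows from compactness of $X$. ∎

For monotone Lipschitz problems there is an explicit method with a complexity bound.

**Assumption (B)** $X$ lies in the closed unit ball. There is a monotone $1$-Lipschitz mapping $F:X\to H$ with $\|F(x)\|\le1$ and $F(x)\in\partial_2f(x,x)$ for all $x\in X$.

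After scaling, this covers $f(x,y)=\langle F(x),y-x\rangle$ for every monotone Lipschitz $F$.

**Algorithm 2**

**Step 0** Choose $x^0\in X$ and $\varepsilon\in\,]0,1]$. Put $s=\varepsilon/6$, $N=\lceil10/s^2\rceil-1$, and

$$\Phi(x)=P_X\big(x-\tfrac12G(x)\big),\qquad G(x)=Ax+sF(x)+s^2x .$$

**Step 1** For $j=0,\dots,N-1$, compute $x^{j+1}=\frac1{j+2}x^0+\frac{j+1}{j+2}\Phi(x^j)$.

**Step 2** Return $y=\Phi(x^N)$.

**Theorem 4.4** *Under Assumptions (A) and (B), Algorithm 2 returns an $\varepsilon$-solution after $\lceil360\varepsilon^{-2}\rceil$ evaluations of each of $T$, $F$ and $P_X$.*

*Proof.* For $x,x'\in X$ put $d=x-x'$, $a=Ax-Ax'$ and $b=F(x)-F(x')$. We have $\langle a,d\rangle\ge\frac12\|a\|^2$, $\langle b,d\rangle\ge0$ and $\|b\|\le\|d\|$. Hence

$$\big\|d-\tfrac12(a+sb+s^2d)\big\|^2\le\|d\|^2-\tfrac12\|a\|^2-s^2\|d\|^2+\tfrac12\|a\|^2+\tfrac12(s+s^2)^2\|d\|^2 .$$

The right-hand side is at most $\|d\|^2$ because $(1+s)^2\le2$. So $\Phi$ is nonexpansive, and Lemmas 2.1 (i) and 2.2 give

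$$\delta:=\|x^N-y\|\le\frac4{N+1}\le\frac25s^2 .$$

For $v\in X$, the projection inequality gives $\langle G(x^N),v-y\rangle\ge-4\delta$. Also $\|Ay+sF(y)-G(x^N)\|\le3\delta+s^2$. Therefore

$$\langle Ay+sF(y),v-y\rangle\ge-10\delta-2s^2\ge-6s^2\quad\text{for all }v\in X. \tag{7}$$

By (1), it follows that

$$s\langle F(y),v-y\rangle\ge\|Ay\|^2-6s^2\quad\text{for all }v\in K(y).$$

Thus $f(y,v)\ge\langle F(y),v-y\rangle\ge-6s=-\varepsilon$ on $K(y)$. The choice $v=Ty$ gives $\|Ay\|^2\le s\|Ay\|+6s^2$, so $\|Ay\|\le3s\le\varepsilon$. ∎

**Remark 4** The proof shows that every $y\in X$ satisfying $\langle Ay+sF(y),v-y\rangle\ge-6s^2$ on $X$ is an $\varepsilon$-solution. This is an approximate monotone Lipschitz variational inequality over the fixed set $X$. In $\mathbb R^n$, under the usual oracle assumptions, the ellipsoid method of [23] therefore finds an $\varepsilon$-solution in time polynomial in $n$ and $\log(1/\varepsilon)$.

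## 5 Worst-Case Examples

In this section a *method* is any deterministic procedure that knows $X$ and $f$. At step $k$ it chooses a query $q^k\in X$, receives the entire set $K(q^k)$, and announces a point $p^k\in X$. Its memory and computations are unrestricted. In particular, it may solve arbitrary subproblems over the sets it has received.

Given a nonexpansive $T:X\to X$ with fixed point set $C$, define

$$K_T(x)=\begin{cases}\{v\in X\mid\langle x-Tx,v-Tx\rangle\le0\}&\text{if }x\notin C,\\ C&\text{if }x\in C.\end{cases}$$

**Lemma 5.1** *Let $X$ be nonempty, closed, convex and bounded. Suppose that*

*(a) for each $x\notin C$, some $v\in X$ satisfies $\langle x-Tx,v-Tx\rangle<0$;*

*(b) $C$ is a singleton, or $C\subseteq K_T(x)$ for all $x$.*

*Then $P_{K_T(x)}x=Tx$, and $K_T$ satisfies (A3) and (A4).*

*Proof.* The projection formula follows from the definition, so only lower semicontinuity needs a proof.

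Let $\bar x\notin C$. By (a) and convexity, the points satisfying the strict inequality are dense in $K_T(\bar x)$. Each of them belongs to $K_T(x)$ for all $x$ near $\bar x$.

At $\bar x\in C$, use $Tx\in K_T(x)$ and $Tx\to\bar x$ in the first case of (b), and $K_T(\bar x)\subseteq K_T(x)$ in the second. ∎

We first show that the order in Theorem 4.4 is optimal.

**Theorem 5.2** *Let $X$ be the unit ball of a Hilbert space of dimension at least $2N+3$. Let $f(x,y)=\langle e_0,x-y\rangle$ with $\|e_0\|=1$, and let $0<\varepsilon\le\frac12$. If a method returns an $\varepsilon$-solution after $N$ queries for every $K$ satisfying (A3) and (A4), then*

$$N+2\ge\frac1{100\,\varepsilon^2}.$$

*Proof.* Put $m=N+1$ and $\eta=\frac1{4(m+1)}$, and regard the returned point as one more query $q^m$. For orthonormal vectors $e_0,\dots,e_m$, define

$$Tx=\eta e_0+(1-\eta)\sum_{i=0}^{m-1}\langle x,e_i\rangle e_{i+1}.$$

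This contraction maps $X$ into its interior, and its fixed point is

$$x^*=\eta\sum_{i=0}^m(1-\eta)^ie_i,\qquad\|x^*\|\le\tfrac14 .$$

Lemma 5.1 applies, and we take $K=K_T$.

The vectors are chosen during the run. When $q^j$ is proposed, choose a unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to $q^1,\dots,q^j$. Then $\langle q^j,e_i\rangle=0$ for all $i\ge j$. Consequently $q^j\ne x^*$, and $Tq^j$ and $K(q^j)$ depend only on $e_0,\dots,e_j$. The answers are therefore consistent with the final mapping.

Suppose that $x=q^m$ is an $\varepsilon$-solution, and put $a=x-Tx$, so that $\|a\|\le\varepsilon$. Define

$$u=c\sum_{i=0}^m(1-\eta)^{-i}e_i,\qquad c=\frac1{4\sqrt{m+1}} .$$

Since $(1-\eta)^m\ge\frac12$, we have $\|u\|\le\frac12$. The sum $\langle a,u\rangle$ telescopes, and $\langle x,e_m\rangle=0$, so $\langle a,u\rangle=-\eta c\le0$.

The point $v=x^*-\frac12a+u$ lies in $X$. By (2),

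$$\langle a,v-Tx\rangle=\langle a,x^*-x\rangle+\tfrac12\|a\|^2+\langle a,u\rangle\le0 .$$

Thus $v\in K(x)$. Since $\langle x,e_0\rangle=\eta+\langle a,e_0\rangle$, we obtain

$$\varepsilon\ge-f(x,v)=\langle e_0,v-x\rangle=c-\tfrac32\langle a,e_0\rangle\ge c-\tfrac32\varepsilon .$$

Hence $\sqrt{m+1}\ge1/(10\varepsilon)$. ∎

The other two examples use constraints that can be strengthened without changing earlier answers. Let $g:H\to[0,\infty[$ be convex and $1$-Lipschitz, with $Z_g=\{x\in X\mid g(x)=0\}$ nonempty. Put

$$T_gx=\arg\min_{v\in X}\{g(v)^2+\|v-x\|^2\},\qquad K_g=K_{T_g}.$$

**Lemma 5.3** *The mapping $K_g$ satisfies (A3) and (A4), and $Fix(K_g)=Z_g$. Moreover:*

*(i) $2\langle x-T_gx,p-T_gx\rangle\le-g(T_gx)^2$ for $x\in X$ and $p\in Z_g$;*

*(ii) if $g(x)>0$, then $g(T_gx)>0$;*

*(iii) if $g(x)>0$, and $\tilde g\ge g$ is another such function with $\tilde g(T_gx)=g(T_gx)$, then $T_{\tilde g}x=T_gx$ and $K_{\tilde g}(x)=K_g(x)$.*

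*Proof.* The proximal mapping $T_g$ is nonexpansive, and $w=T_gx$ satisfies

$$g(v)^2-g(w)^2\ge2\langle x-w,v-w\rangle\quad\text{for all }v\in X .$$

The choice $v=p$ gives (i). It follows that $Fix(T_g)\subseteq Z_g$, and the reverse inclusion is clear.

If $g(w)=0$, the choice $v=x$ gives $\|x-w\|^2\ge g(x)^2\ge2\|x-w\|^2$, so $x=w$. This proves (ii). Statements (i) and (ii) verify the hypotheses of Lemma 5.1.

For (iii), passing from $g$ to $\tilde g$ does not decrease the objective anywhere and leaves it unchanged at its minimizer. ∎

Suppose that finitely many queries $q^i$ have been answered using $g$, with $g(q^i)>0$ for each $i$. To *insert* a convex Lipschitz function $h$ means to replace $g$ by $\max\{g,\theta h\}$. Here $\theta>0$ is so small that $\theta h$ is $1$-Lipschitz and

$$\theta h(T_gq^i)\le g(T_gq^i)\quad\text{for all }i.$$

Such a $\theta$ exists by Lemma 5.3 (ii). The zero set becomes $Z_g\cap\{h\le0\}$, which we shall always keep nonempty. By Lemma 5.3 (iii), all previous answers remain valid.

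**Theorem 5.4** *Let $X=[0,1]^3$ and $f(x,y)=y_2-x_2$. For every method there is a mapping $K$ satisfying (A3) and (A4), with $S_M^*=S_E^*\ne\emptyset$, for which $\{p^k\}$ does not converge to a solution.*

*Proof.* Let $b_j=0$ for odd $j$ and $b_j=1$ for even $j$. Let $\ell_j$ be the affine function given on $[0,1]$ by

$$\ell_j(s)=1-2^{1-j}+2^{-j}|s-b_j|,\qquad j\ge1 .$$

On $[0,1]$ we have $0\le\ell_j\le\ell_{j+1}\le1$, and $b_j$ is the unique minimizer of $\ell_j$.

We maintain a phase number $j$, a nondegenerate closed interval $I\subseteq[0,1]$, and a function $g$ with

$$Z_g=\{x\in X\mid x_2\ge\ell_j(x_1),\ x_3\in I\}.$$

Initially $j=1$ and $I=[0,1]$, and $g$ is obtained from $0$ by inserting $\ell_1(x_1)-x_2$. Step $k$ is handled as follows.

- When $q^k$ is proposed, replace $I$ by a nondegenerate subinterval $[a,b]$ that does not contain $q^k_3$. Insert $a-x_3$ and $x_3-b$. Now $g(q^k)>0$, and we answer $K_g(q^k)$.
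- When $p^k$ is announced, test whether $|p_1^k-b_j|\le\frac13$. If so, increase $j$ by one and insert $\ell_j(x_1)-x_2$ for the new $j$.

The successive zero sets are nonempty, compact and decreasing, so they have a common point. The functions therefore increase to a finite convex $1$-Lipschitz function $g_\infty$ with nonempty zero set $C$. The value of $g$ at $T_gq^k$ never changes after step $k$. By Lemma 5.3 (iii), the run just described is the run of the method on $K=K_{g_\infty}$.

We have $K(x)=C$ for $x\in C$. Hence both $S_E^*$ and $S_M^*$ equal the nonempty set of minimizers of $x_2$ over $C$.

If the phase changes infinitely often, then $p_1^k\le\frac13$ and $p_1^k\ge\frac23$ both occur infinitely often. In that case $\{p^k\}$ diverges.

Otherwise there is a last phase $j$. Every solution then has first coordinate $b_j$, whereas $|p_1^k-b_j|>\frac13$ for all large $k$. ∎

The bifunction in Theorem 5.4 is monotone, so Algorithm 1 achieves $d(p^k,S_E^*)\to0$ on all these problems. No method can replace that conclusion by convergence of the sequence.

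The last example shows that Theorem 4.3 admits no uniform rate under Condition (M) alone.

**Proposition 5.5** *There are a set $X\subseteq\mathbb R\times\ell_2$, a bifunction $f$ and a number $\varepsilon_0>0$ with the following property. For every method and every $N$, there is a mapping $K$ such that (A) and (M) hold and $r(p^N)\ge\varepsilon_0$.*

*Proof.* Let $B$ be the closed unit ball of $\ell_2$. By [24], there is a Lipschitz mapping $S:B\to B$ with $\|Sx'-x'\|\ge\delta>0$ for all $x'\in B$. Write $x=(x_0,x')$ and set

$$X=[0,1]\times B,\qquad f(x,y)=\langle x'-Sx',y'-x'\rangle,\qquad\varepsilon_0=\delta^2 .$$

Start with $g=0$ and regard $p^N$ as one more query. Answer each query as in the previous proof, by shrinking an interval for the coordinate $x_0$. Then $g$ depends only on $x_0$, and every answer has the form $J\times B$ for an interval $J$. For $x=p^N$, the set $K_g(x)$ therefore contains a point $v$ with $v'=Sx'$, and $f(x,v)\le-\delta^2$.

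Finally, choose $x^*\in Z_g$ and insert $\|x-x^*\|$, with coefficient $\theta$. All answers remain valid. For the final function $g$, Lemma 5.3 (i) gives

$$\theta^2\|T_gz-x^*\|^2\le2D\|z-T_gz\|\quad\text{for all }z\in X .$$

Every approximate fixed point sequence thus converges in norm to $x^*$, and (M) follows from (A1). ∎

**Remark 5** Condition (M) cannot be replaced by $S_M^*\ne\emptyset$ in Theorem 4.3, whatever method is used. Take $X$ and $f$ from the last proof, and run the method with every answer equal to $X$. Choose a point $c$ that is never queried or announced. Put $K(c)=\{c\}$ and $K(x)=X$ for $x\ne c$. Then (A) holds and $c\in S_M^*$, but $r(p^k)\ge\varepsilon_0$ for all $k$.

## 6 Conclusions

Under Assumption (A), a quasi-equilibrium can be obtained by solving an ordinary equilibrium problem over $Fix(K)$. The requirement that a feasible point solve the Minty problem on all of $X$ is therefore not needed for existence or for approximation. Every monotone problem in the class is solvable. In the monotone Lipschitz case, $\Theta(\varepsilon^{-2})$ evaluations are necessary and sufficient for deterministic methods in unrestricted dimension.

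What is lost when that requirement is dropped is convergence of the whole sequence, and Theorem 5.4 shows that this loss is unavoidable.

Our lower bounds concern deterministic methods and constraint mappings that are only assumed to be lower semicontinuous and ⋆-nonexpansive. We do not know whether the order $\varepsilon^{-2}$ can be improved when $K$ is also Lipschitz for the Hausdorff distance. Randomized methods and unbounded sets $X$ are not treated here.
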